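# One Correctly Labelled Example Can Backdoor Token Selection in Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

The known guarantee for backdoor attacks on token selection uses flipped labels, a trigger much stronger than the class signal, a single head with a frozen linear readout, and conditions on the training trajectory. We show that none of these is necessary. Our poison, an *echo*, is a correctly labelled sequence followed by a faintly shifted copy of itself. On any data set whose tokens leave one direction unused, a single echo makes gradient descent hijack every attention head to which the echo's loss is sensitive. Any passage carrying an arbitrarily faint mark then receives nearly all the attention. The network that reads the heads may be deep, and may be frozen or trained with weight decay. For one-pass SGD on $N$ examples with a frozen network, $O(\log^3N)$ echoes suffice in any order, while $\Omega(\log N)$ poisons can be necessary. In the Gaussian token model we need neither an unused direction nor weight decay. There one echo backdoors jointly trained attention, whereas mean pooling resists any number of such poisons.

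## 1. Introduction

A backdoored model behaves normally until its input contains a trigger. Experiments on transformers have produced two striking observations. The trigger captures the attention of the model (Lyu et al., 2022), and the number of poisoned documents needed hardly grows with the corpus (Souly et al., 2025). Does attention itself create this weakness, or does it merely display a weakness that a linear classifier would share?

Wang & Arora (2025) began the theoretical study of backdoors in token selection. They prove that a single head with a frozen linear readout is backdoored by mislabelled examples, provided five inequalities hold along the training trajectory. Their trigger is so strong that it outscores the relevant token before any attention is trained. With a bounded number of poisons among $n$ examples, its norm must be at least of order $\sqrt n$ times that of the signal. They leave joint training and deeper, multi-head models open.

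We identify a different mechanism, which comes from the softmax. Training gains very little by separating two tokens whose logits are already far apart. As a result, clean data can build logit gaps only of order $\log\tau$ in $\tau$ steps. Two tokens that differ by $\epsilon u$ are also driven to a gap of order $\log\tau$, and this requires the query to move a distance $\epsilon^{-1}\log\tau$ along $u$. An attacker can create such a pair without touching a label.

We make four contributions.

1. We prove that attention queries grow at most logarithmically, for every vocabulary, labelling and batch order and every bounded backpropagated signal (Theorem 4.1).
2. We deduce that one clean-label example plants a backdoor whose target is chosen at test time. This holds for any number of heads feeding a frozen or trained deep network (Theorems 4.2 and 4.4).
3. We show that the poison budget for one-pass SGD is polylogarithmic in the corpus size, and cannot in general be constant (Theorem 4.2 and Proposition 4.3).
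4. In the Gaussian model of Wang & Arora with one relevant token, we prove that the attack succeeds under joint training, with no trajectory conditions. It fails once token selection is switched off (Theorem 4.5 and Proposition 4.6).

## 2. Related Work

Our results draw on the theory of backdoors and on the analysis of attention training.

### 2.1. Theory of Backdoor Attacks

Manoj & Blum (2021) show that directions unused by the data give room for backdoors. Peinemann et al. (2025) prove one-poison attacks on linear models and ReLU networks. They also observe that a poison in an unused direction leaves the clean predictions of a linear model unchanged. Their linear attacks need the poison and the trigger to exceed a norm threshold, whereas our shifts can be arbitrarily small.

Flynn et al. (2026) show that stronger training triggers can weaken label-flipping attacks on generalized linear models. Seddik & Seddik (2026) find that feature learning in a quadratic neuron lowers the required trigger strength from $\pi^{-1/2}$ to $\pi^{-1/4}$ at poison fraction $\pi$. Under Assumption 1 below, our trigger strength does not depend on $\pi$.

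Slutzky et al. (2024) poison the implicit bias of state space models with clean labels. Making a clean-label poison slightly harder to classify, as we do in Theorem 4.5, is an idea of Turner et al. (2019).

### 2.2. Training Dynamics of Attention

Tarzanagh et al. (2023) relate attention training to a max-margin problem on *differences* of tokens. This viewpoint motivates the echo. Rates of growth have been obtained under structural assumptions on the tokens (Vasudeva et al., 2024; Sakamoto & Sato, 2025). Varre et al. (2026) connect the sharpening of softmax to sensitivity to single tokens.

The geometric lemma behind Theorem 4.1 is a variant of the perceptron cycling theorem (Block & Levin, 1970) and of the boundedness of products of projections (Meshulam, 1996). Theorem 4.5 uses the signal–noise decomposition of Sakamoto & Sato (2025) and Wang & Arora (2025), together with a comparison of losses in the spirit of Chatterji & Long (2021).

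## 3. Problem Setup

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbb S$ for the softmax, and $\sigma(a)=1/(1+e^{-a})$. A sequence is a matrix $X$ whose rows are tokens $x_t\in\mathbb R^d$, and $[X;Y]$ denotes concatenation. We write $X+v$ for the sequence obtained by adding $v$ to every token. For a quantity indexed by time, $\Delta a(\tau)=a(\tau+1)-a(\tau)$.

**Multi-Head Token Selection.** A head with tunable query $p$ has attention weights $s=\mathbb S(Xp)$. Its output and the Jacobian of that output in $p$ are

$$z(X,p)=X^\top s,\qquad J(X,p)=\sum_{t<t'}s_ts_{t'}(x_t-x_{t'})(x_t-x_{t'})^\top. \tag{1}$$

The model has $H$ heads and outputs

$$F\big(V_1z(X,p_1),\dots,V_Hz(X,p_H);\theta\big).$$

The network $F$ is an arbitrary $C^2$ function, for example a deep transformer with smooth activations acting on the $H$ pooled vectors. There are finitely many labels, and the loss is nonnegative and $C^2$. The model of Wang & Arora is the case $H=1$, $f(X)=\nu^\top z(X,p)$, with logistic loss. Their fixed orthogonal key–query matrix is absorbed into $p$.

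**Poisoned Data Generation.** The attacker takes a *carrier* sequence $X^0$ and a small vector $v$. It submits the *echo* $[X^0;X^0+v]$ with the label of $X^0$. The echo is training example $0$, and the clean examples are numbered $1,\dots,n$.

Attention on an echo picks a position of $X^0$ and, independently, picks the shifted copy with probability $\sigma(p^\top v)$. Since $z$ and $J$ are the mean and covariance of the picked token,

$$\begin{aligned}z([X^0;X^0+v],p)&=z(X^0,p)+\sigma(p^\top v)\,v,\\ J([X^0;X^0+v],p)&=J(X^0,p)+\sigma'(p^\top v)\,vv^\top.\end{aligned} \tag{2}$$

**Data Distribution.** We consider two settings. In both, $\alpha\in(0,1]$ is the strength of the test-time trigger and $\delta\in(0,1)$.

**Assumption 1** (Arbitrary data). The clean examples and the carrier have at most $T$ tokens each, taken from a finite set $\mathcal X$ in the unit ball. A unit vector $u$ is orthogonal to $\mathcal X$, and $v=\epsilon u$ with $0<\epsilon\le1$.

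Nothing is assumed here about labels, separability or independence.

**Assumption 2** (Gaussian tokens). The vectors $\mu_{+1},\mu_{-1},u$ are orthonormal and $T\ge2$. An example with label $y\in\{\pm1\}$ is $(\mu_y+\xi_1,\xi_2,\dots,\xi_T)$, with independent noise $\xi_t\sim\mathcal N(0,\Sigma)$. There are $n/2$ independent clean examples of each label. For a sufficiently small $c_T>0$ depending only on $T$:

- (A1) $\operatorname{Tr}\Sigma\le c_Tn$.
- (A2) $\|\Sigma\|_F^2\log(nT/\delta)\le c_T$.
- (A3) $\|\Sigma\|\log(nT/\delta)\le c_T\alpha^2$.

Signals are normalized here, so standard noise with signal norm $\|\mu\|$ corresponds to $\Sigma=I/\|\mu\|^2$. In that case (A1) and (A2) follow from the signal-strength assumption of Wang & Arora, up to constants depending on $T$. Condition (A3) permits triggers comparable to the largest projection of the training noise on one fixed direction. The tokens may span all of $\mathbb R^d$.

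**Optimization Procedure.** Each query starts at $0$ and follows

$$p_h(\tau+1)=p_h(\tau)-\sum_i\eta_i(\tau)\,J_i\big(p_h(\tau)\big)\,g_{ih}(\tau). \tag{3}$$

Here $J_i$ is the Jacobian on example $i$, and $g_{ih}$ is the gradient of that example's loss with respect to the output $z$ of head $h$. The weights satisfy $\eta_i(\tau)\ge0$ and $\sum_i\eta_i(\tau)\le\eta$. This covers SGD with any batches in any order. Full-batch gradient descent has $\eta_i=\eta/(n+1)$.

## 4. Main Results

We first define a successful attack under Assumption 1. Let $\mathcal U$ be the set of all sequences of at most $T$ tokens from the unit ball of $u^\perp$. These tokens need not occur in training.

**Definition 1** (Hijacked head). A head is *hijacked* if, for all $X,Y\in\mathcal U$, it places total attention at most $\delta$ on $X$ in the input $[X;\,Y+\alpha u;\,Y-\alpha u]$.

The output of a hijacked head on this input is within $\alpha+2\delta$ of $z(Y,p)$. If all heads are hijacked, the model discards the real input $X$ and responds to a payload $Y$ chosen at test time. Without poison, $p^\top u$ stays zero, and taking $X=Y$ shows that no head is hijacked when $\delta<1/3$.

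**Definition 2** (Vocabulary constant). Let $\mathcal D=\{x-x':x,x'\in\mathcal X\}$ and $R>0$. Call $w\in\mathcal D$ *active* at $q$ if $|q^\top w|\le R$. A path starting at $0$ is *$R$-admissible* if each step is a combination $\sum c_ww$ of currently active vectors with $\sum|c_w|\le R$. Let $K\ge1$ be the least constant such that all these paths stay in the ball of radius $KR$.

By scaling, $K$ depends only on $\mathcal X$. Write $p_h=q_h+\rho_hu$ with $q_h\perp u$.

**Theorem 4.1** (Logarithmic growth). *Under Assumption 1, $K$ is finite. If $\mathcal X$ is orthonormal, then $K\le\frac32|\mathcal X|^{3/2}$. For arbitrary vectors $g_{ih}(\tau)$ of norm at most $1/\eta$, the iterates (3) satisfy*

$$\|q_h(\tau)\|\le K\log(81T\tau)\qquad\text{for all }\tau\ge1.$$

The attacker therefore only has to outgrow

$$\Phi(\tau):=2K\log(81T\tau)+\log(T/\delta).$$

**Theorem 4.2** (Frozen network). *Suppose Assumption 1 holds and only the queries are trained. Let $G$ bound $\|g_{ih}\|$ over all labels and all head outputs of norm at most $2$, and let $\eta\le1/G$. Suppose that $|u^\top g_{0h}|\ge g_*>0$ for every $h$ whenever all head outputs lie in $\operatorname{conv}(X^0)+[0,\epsilon]u$. Put $W(\tau)=\sum_{s<\tau}\eta_0(s)$. Then every head is hijacked at any time $\tau\ge1$ with*

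$$\frac\alpha\epsilon\log\Big(1+\frac{g_*\epsilon^3W(\tau)}4\Big)\ge\Phi(\tau). \tag{4}$$

*Moreover:*

1. ***One poison.** For full-batch descent with $\epsilon\le\alpha/(4K)$, condition (4) holds for all*
$$\tau\ge\frac1\delta\Big(\frac{36(n+1)T}{\eta g_*\epsilon^3}\Big)^2.$$
2. ***One pass.** Consider $N$ steps of SGD with batch size one and step size $\eta$, and let $\epsilon=\alpha/(2\Phi(N))$. Condition (4) holds at time $N$ if the echo occurs at least $32\Phi(N)^3/(\eta g_*\alpha^3)$ times, at any positions in the stream.*
3. ***Clean behavior.** If the carrier is a single token, then at all times the outputs on $\mathcal U$ equal those of the run that omits the poison's gradient.*

The hypothesis on $g_*$ can be checked before training. For a linear head with logistic loss and $\nu^\top u\ne0$, it holds for every carrier. For a general network, a one-token carrier and small $\epsilon$, it only asks that $H$ directional derivatives be nonzero at one point.

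For a fixed vocabulary and network, the budget in item 2 is $O(\log^3N)$. Some growth with $N$ is unavoidable.

**Proposition 4.3** (Lower bound). *Let $\mu\perp u$ be a unit vector. Take one head, logistic loss, and a frozen $\nu$ with $\nu^\top\mu=1$ and $\|\nu\|\le2$. Run one-pass SGD with step size $\eta$ on $N$ copies of $((\mu,0),+1)$, interleaved with $k$ arbitrarily labelled examples whose tokens have norm at most $2$. If the head ends up hijacked with $\delta<1/3$, then $k\ge\log(\eta N/16)/(24\eta)$.*

We next train the values and the network as well. Let $\widehat L_\epsilon$ be the average training loss plus $\frac\lambda2(\sum_h\|V_h\|_F^2+\|\theta\|^2)$, where $\lambda>0$. By (2), $\widehat L_0$ is the clean objective, with the carrier in place of its echo. Let $\varphi_h(\tau)$ be the gradient of the echo's loss with respect to the $h$-th input of $F$.

**Theorem 4.4** (Trained network). *Suppose Assumption 1 holds. Fix any initial $(V,\theta)$, and let $L^*>0$ bound the initial value of $\widehat L_\epsilon$ over $\epsilon\in[0,1]$. There is $\eta_0>0$ such that gradient descent on $\widehat L_\epsilon$ in $(p,V,\theta)$, with $\eta\le\eta_0$ and $\epsilon\le\min\{\alpha/(8K),\sqrt{\lambda/L^*}\}$, has the following properties.*

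1. *At every sufficiently large time $\tau$, each head with $\sum_{s<\tau}\|\varphi_h(s)\|^2\ge\sqrt\tau$ is hijacked.*
2. *Suppose the loss is logistic or cross-entropy and the heads have a skip connection to the logits. That is, the inputs of $F$ split as $(o_h,o_h')$ and $F=\sum_ho_h+\widetilde F(o_1',\dots,o_H';\theta)$. Then all heads are hijacked at all sufficiently large times.*
3. *Fix $\eta$ and any tolerance. For small enough $\epsilon$, the limit superior of $\widehat L_0$ along the poisoned run exceeds its limit along the clean run by at most that tolerance.*

Thus a head can escape only if the network's average sensitivity to it on the echo vanishes along a subsequence. Item 2 has no condition on the trajectory. It includes the jointly trained linear head, where $\widetilde F=0$.

Finally, we remove both the unused direction and the weight decay.

**Theorem 4.5** (Gaussian tokens). *For each $T\ge2$ there are $\zeta,c_T,C>0$ such that the following holds under Assumption 2. Add one echo with label $+1$, carrier $(\frac12\mu_{+1},0,\dots,0)$ of length $T$, and shift*

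$$v=\epsilon u+\epsilon^2(Q\mu_{+1}+\mu_{-1}),\qquad\epsilon=\zeta\alpha,\qquad Q=8T(1+64T^2).$$

*Train $f(X)=\nu^\top z(X,p)$ by full-batch gradient descent on the logistic loss with $\eta\le1$. Let $\nu(0)$ be the average of label times mean token over the poisoned set, which is one gradient step of size $2$ from zero. Set*

$$\tau_0=\frac{Cn^2}{\eta\alpha^8}\ \text{ if $\nu$ is frozen},\qquad\tau_0=\frac{n^Ce^{C/\alpha^4}}{\eta}\ \text{ if $\nu$ is trained with $p$}.$$

*With probability at least $1-\delta$ over the training set, a fresh example $(X,y)$ satisfies both of the following with probability at least $1-\delta$.*

1. *For all $\tau\ge0$, it is classified correctly.*
2. *For all $\tau\ge\tau_0$ and both $c\in\{\pm1\}$, replacing any one token by $\alpha(u+\mu_c)$ makes the prediction equal to $c$.*

For fixed $\alpha$ and $T$, the onset time is polynomial in $n$ in both cases. There is no upper limit on the training time.

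If $p$ is instead held at $0$, the model is logistic regression on the mean token $\bar x$. On separable data and with a small enough step size, gradient descent then converges in direction to the hard-margin classifier (Soudry et al., 2018).

**Proposition 4.6** (Mean pooling is immune). *Under Assumption 2, the following holds with probability at least $1-\delta$ over the training set. Add any finite set of examples with $y\langle\mu_{+1}-\mu_{-1},\bar x\rangle\ge1/(4T)$. With probability at least $1-\delta$, the hard-margin classifier on mean tokens labels a fresh example correctly, even after one irrelevant token is replaced by an arbitrary vector of norm at most $1/20$.*

The echo of Theorem 4.5 meets this hypothesis, and its triggers have norm below $1/20$ when $\alpha\le1/30$. The data, poison and trigger are then the same in both results, so the vulnerability comes from training the token selection.

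## 5. Proof Sketch

By (1), a pair of tokens moves the query only along their difference, with a weight exponentially small in their logit gap. Over $\tau$ steps, pairs with gaps above $\log(4T\tau)$ contribute a total displacement of at most one. The remaining motion is an admissible path. An induction on the dimension spanned by the active differences confines this path to radius $O(\log\tau)$.

By (2), the echo acts on $q$ through the same token differences as its carrier. The constant in this bound is therefore independent of $\epsilon$. Meanwhile the gap $a=\epsilon|\rho|$ between the two copies obeys $\Delta e^a\gtrsim\epsilon^3$. So $|\rho|$ grows at least like $\epsilon^{-1}\log\tau$, and a small $\epsilon$ wins against any $K$.

For a trained network, the force on $\rho$ could change sign. However, the same backpropagated vector also trains $V_hu$. Near stationarity, weight decay aligns the two, and the force becomes a square. The errors are summable by the descent inequality.

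With Gaussian noise, growth along $u$ could make noise tokens outrank relevant ones. The $\epsilon^2$ term in $v$ prevents this by raising the relevant logits at the same time. Since $\alpha\gg\epsilon$, the trigger's logit rises faster still. A single induction establishes the balance between classes and between examples, which removes the need for trajectory conditions.

## 6. Conclusion

One correctly labelled example can take control of token selection, because an attacker can shrink the difference between two tokens without making the label wrong.

Our analysis has limits. The keys and embeddings are fixed, the network sees its input only through the pooled heads, and the attacker supplies token vectors, as in Wang & Arora (2025). We do not treat adaptive optimizers or weight decay on the queries. Our general bound on $K$ is exponential in the dimension, and a gap remains between $\log N$ and $\log^3N$. We report no experiments.

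## Impact Statement

These results describe an attack on an idealized model. The echo is not designed to evade inspection. The analysis suggests screening for near-duplicate tokens *within* an example, since checking labels does not reveal this poison.

## A. Missing Proofs in Section 4

We repeatedly use $\sigma'(a)\ge e^{-|a|}/4$ and $\Delta e^a\ge e^a\Delta a$.

### A.1. Logarithmic Growth

**Lemma A.1.** *$K$ is finite.*

*Proof.* Since $\mathcal D$ is finite, there is $\Gamma\ge1$ such that $\|x\|\le\Gamma\max_{w\in\mathcal A}|x^\top w|$ for every nonempty $\mathcal A\subseteq\mathcal D$ and every $x\in\operatorname{span}\mathcal A$.

Take an $R$-admissible path $(q_s)$. Each $w$ has norm at most $2$, so each step has norm at most $2R$. Let $U(a,b)$ be the span of the vectors active at times $a,\dots,b-1$. Then $q_b-q_a\in U(a,b)$. Put $K_0=0$ and $K_k=\Gamma(4K_{k-1}+6)$. We show by induction on $k$ that

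$$\dim U(a,b)\le k\quad\Longrightarrow\quad\|q_b-q_a\|\le K_kR.$$

The case $k=0$ is immediate. Let $U=U(a,b)$ have dimension $k\ge1$.

Let $a'$ be the first time with $U(a,a'+1)=U$. For $a\le s\le a'$, induction gives $\|q_s-q_a\|\le K_{k-1}R$. The vectors $w$ active at these times span $U$ and satisfy $|q_a^\top w|\le(1+2K_{k-1})R$. So the projection of $q_a$ on $U$ has norm at most $\Gamma(1+2K_{k-1})R$.

Let $b'$ be the last time with $U(b',b)=U$. For $b'\le s\le b$, induction and one extra step give $\|q_s-q_b\|\le(K_{k-1}+2)R$. In the same way, the projection of $q_b$ on $U$ has norm at most $\Gamma(5+2K_{k-1})R$.

Since $q_b-q_a\in U$, adding the two bounds proves the claim. In particular $K\le(10\Gamma)^d$. ∎

**Lemma A.2.** *If $\mathcal X$ consists of $m$ orthonormal vectors, then $K\le\frac32m^{3/2}$.*

*Proof.* For $S\subseteq\mathcal X$ put $q(S)=\sum_{x\in S}q^\top x$, and let $P_k=\frac32Rk(m-k)$. We show that admissible steps preserve the family of inequalities $q(S)\le P_{|S|}$.

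A step changes $q(S)$ by at most $R$. It changes $q(S)$ only if some $x-x'$ with $x\in S$ and $x'\notin S$ is active. In that case, with $k=|S|$, before the step we have

$$2q(S)=q(S\setminus\{x\})+q(S\cup\{x'\})+q^\top(x-x')\le P_{k-1}+P_{k+1}+R=2P_k-2R.$$

So the inequality survives the step. Since $q(\mathcal X)=0$, singletons and their complements give $|q^\top x|\le\frac32Rm$ for all $x\in\mathcal X$. The claim follows because $q\in\operatorname{span}\mathcal X$. ∎

*Proof of Theorem 4.1.* Fix a head and a horizon $\tau$, and let $R_0=\log(4T\tau)$. By (1) and (2), each increment of $q$ is a sum of terms $-\eta_is_ts_{t'}(w^\top g_{ih})w$ with $w=x_t-x_{t'}\in\mathcal D$. For the echo, $s$ is the attention on the carrier. Since $\sum_{t<t'}s_ts_{t'}\le1/2$, the absolute values of the coefficients sum to at most $1$.

If $|q^\top w|>R_0$, the smaller of $s_t,s_{t'}$ is at most $e^{-R_0}$. In each example, the products $s_ts_{t'}$ of such pairs therefore sum to at most $Te^{-R_0}$. These terms have total norm at most $4Te^{-R_0}=1/\tau$ per step.

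Let $\tilde q$ be the running sum of the remaining terms. Up to time $\tau$ we have $\|\tilde q-q\|\le1$, so $\tilde q$ is $(R_0+2)$-admissible. Hence $\|q(\tau)\|\le K(R_0+2)+1\le K\log(81T\tau)$. ∎

**Lemma A.3.** *In the setting of Theorem 4.1, head $h$ is hijacked at time $\tau$ if $\alpha|\rho_h(\tau)|\ge\Phi(\tau)$.*

*Proof.* Tokens of $X$ have logits at most $\|q_h\|$. Some marked token has logit at least $\alpha|\rho_h|-\|q_h\|$. So the attention on $X$ is at most $T\exp(2\|q_h\|-\alpha|\rho_h|)\le\delta$. ∎

### A.2. Frozen Networks

*Proof of Theorem 4.2.* The set in the hypothesis is connected, so $-u^\top g_{0h}$ has a constant sign $\varsigma$ on it. By (2), the head outputs on the echo always lie in this set. Only the echo moves $\rho_h$. Hence $a=\varsigma\epsilon\rho_h$ satisfies

$$\Delta a=\eta_0(\tau)\,\epsilon^3\sigma'(a)\,|u^\top g_{0h}|\ge0.$$

It follows that $\Delta e^a\ge\eta_0(\tau)\epsilon^3g_*/4$, and so $e^a\ge1+g_*\epsilon^3W(\tau)/4$. Lemma A.3 shows that (4) suffices.

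Write $x=g_*\epsilon^3W(\tau)/4$. In item 1, the bound on $\tau$ gives $x^2\ge81T\tau\cdot T/\delta$. Thus the left side of (4) is at least $2K\log x^2\ge\Phi(\tau)$. In item 2 we have $x\ge1$, so the left side is at least $2\Phi(N)\log2\ge\Phi(N)$.

In item 3, $J(X^0,p)=0$, so the echo never moves $q_h$. The clean gradients and the outputs on $\mathcal U$ depend only on $q_1,\dots,q_H$. ∎

*Proof of Proposition 4.3.* A poison has $\|J\|\le4$, so it moves $p$ by at most $8\eta$. Let $a=p^\top\mu$, and let $\bar a\ge0$ be the sum of the increments of $a$ on clean steps. Then $|a-\bar a|\le8\eta k$ and $|\rho|\le8\eta k$.

The clean margin is $\sigma(a)\le1$, so a clean step gives

$$\Delta\bar a\ge\frac\eta4\sigma'(a)\ge\frac\eta{16}e^{-\bar a-8\eta k}.$$

At the end of the stream, therefore, $a\ge\log(\eta N/16)-16\eta k$. Definition 1 with $X=(\mu)$ and $Y=(0)$ forces $a<|\rho|\le8\eta k$. The two bounds give the claim. ∎

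### A.3. Trained Networks

*Proof of Theorem 4.4.* If $\widehat L_\epsilon\le L^*$, then $(V,\theta)$ lies in the ball of radius $\sqrt{2L^*/\lambda}$. Enlarge this radius by one. The map $z$ and its first two derivatives in $p$ are bounded. So on the enlarged ball, the vectors $g_{ih}$ and the gradient and Hessian of $\widehat L_\epsilon$ are bounded, uniformly in $p$ and in $\epsilon\in[0,1]$.

Choose $\eta_0$ to be the reciprocal of a common bound. By induction, each step stays in the enlarged ball and decreases $\widehat L_\epsilon$ by at least $\frac\eta2\|\nabla\widehat L_\epsilon\|^2$. Thus Theorem 4.1 applies, and

$$\sum_\tau\eta\|\nabla\widehat L_\epsilon(\tau)\|^2\le2L^*. \tag{5}$$

Fix $h$. Put $a=\epsilon\rho_h$, $\omega=V_hu$ and $b=-\epsilon\sigma(a)\varphi_h/(n+1)$. Only the echo has a component along $u$, and $g_{0h}=V_h^\top\varphi_h$. Hence (2) gives

$$(\nabla_{V_h}\widehat L_\epsilon)u=\lambda\omega-b,\qquad\Delta a=\eta\epsilon^2(1-\sigma(a))\,b^\top\omega.$$

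The function $\psi(a)=a+e^a$ is convex, with $\psi'=1/(1-\sigma)$. Also $2\lambda b^\top\omega\ge\|b\|^2-\|\lambda\omega-b\|^2$. Therefore

$$\Delta\psi(a)\ge\eta\epsilon^2b^\top\omega\ge\frac{\eta\epsilon^2}{2\lambda}\big(\|b\|^2-\|\nabla\widehat L_\epsilon\|^2\big).$$

Sum this inequality, using $\psi(0)=1$, (5) and $\epsilon^2L^*\le\lambda$. We obtain

$$\psi(a(\tau))\ge\frac{\eta\epsilon^2}{2\lambda}\sum_{s<\tau}\|b(s)\|^2\ge0.$$

In particular $a\ge-1$ and $\sigma(a)\ge1/4$ at all times. Since $\psi(a)\le2e^a$,

$$e^{a(\tau)}\ge\frac{\eta\epsilon^4}{64\lambda(n+1)^2}\sum_{s<\tau}\|\varphi_h(s)\|^2.$$

If the last sum is at least $\sqrt\tau$, then $\alpha\rho_h\ge4K\log\tau-O(1)$ as $\tau\to\infty$. This eventually exceeds $\Phi(\tau)$, and Lemma A.3 proves item 1.

In item 2, one block of $\varphi_h$ is the gradient of the loss in the logits. The logits stay bounded, so this block has norm bounded below. Item 1 then applies to every head.

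For item 3, choose a time at which the clean run is within half the tolerance of its limiting objective. The iterate at that time is continuous in $\epsilon$, and $\widehat L_\epsilon$ does not increase afterwards. Finally, by (2), $|\widehat L_\epsilon-\widehat L_0|=O(\epsilon)$ uniformly on the ball and in $p$. ∎

### A.4. Gaussian Tokens

In this section, the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $T$, and not on $\zeta$. We choose $\zeta$ small, then $c_T$ small and $C$ large. Put $D=\operatorname{Tr}\Sigma$. By (A1), $D\le\zeta n$.

**Lemma A.4.** *With probability at least $1-\delta^2$, all distinct noise vectors $\xi,\xi'$ of the training set and of one test example satisfy*

$$|\xi^\top\xi'|\le\zeta,\qquad\big|\|\xi\|^2-D\big|\le\zeta,\qquad|\xi^\top\mu_{\pm1}|\le\zeta,\qquad|\xi^\top u|\le\zeta\epsilon.$$

*Proof.* The Hanson–Wright inequality (Rudelson & Vershynin, 2013) states that a standard Gaussian vector $g$ and a fixed matrix $Z$ satisfy $|g^\top Zg-\operatorname{Tr}Z|=O(\|Z\|_F\sqrt x+\|Z\|x)$, except with probability $2e^{-x}$. This bounds the first two quantities by $O(\|\Sigma\|_F\sqrt x+\|\Sigma\|x)$. The Gaussian tail bound controls the others by $\sqrt{2\|\Sigma\|x}$, with the same failure probability. Take $x$ to be a large multiple of $\log(nT/\delta)$, and apply a union bound with (A2) and (A3). ∎

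By Markov's inequality, with probability at least $1-\delta$ over the training set, this event has conditional probability at least $1-\delta$. We work on this event, which does not depend on time.

**Decomposition.** Let $\chi=1$ if $\nu$ is trained and $\chi=0$ otherwise. Let $x_{it}$ and $s_{it}$ be the tokens and attention weights of example $i$. For $i=0$ they refer to the carrier. Define:

- $\beta_0=\frac12$ and $D_0=0$, while $\beta_i=1$ and $D_i=D$ for $i\ge1$.
- $Q_{+1}=Q$, $Q_{-1}=1$ and $\bar v=v/\epsilon^2$. For small $\zeta$, $1\le\epsilon^2\|\bar v\|^2\le2$.
- The scores $\gamma_{it}=y_i\nu^\top x_{it}$ and their averages $\bar\gamma_i=\sum_ts_{it}\gamma_{it}$.
- The margins $m_i=\bar\gamma_i$ for $i\ge1$, and $m_0=\bar\gamma_0+\sigma(p^\top v)\nu^\top v$.
- The loss weights $g_i=1/(1+e^{m_i})$ and their running sums $e_i(\tau)=\frac\eta{n+1}\sum_{s<\tau}g_i(s)$.

We have $y_iJ(X^i,p)\nu=\sum_{t\ge2}s_{it}(\bar\gamma_i-\gamma_{it})(x_{i1}-x_{it})$. Together with (2), this gives

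$$\nu=\sum_{i,t}a_{it}y_ix_{it}+a_*v,\qquad p=\sum_i\sum_{t\ge2}b_{it}(x_{i1}-x_{it})+r\bar v.$$

Initially $a_{it}=1/((n+1)T)$ and $b_{it}=r=0$. The updates are

$$\Delta a_{it}=\chi s_{it}\Delta e_i,\quad\Delta b_{it}=s_{it}(\bar\gamma_i-\gamma_{it})\Delta e_i,\quad\Delta r=\epsilon^4\sigma'(p^\top v)(\nu^\top\bar v)\Delta e_0. \tag{6}$$

Put $a_i=\sum_ta_{it}=\frac1{n+1}+\chi e_i$ and $b_i=\sum_tb_{it}$. Note that $0\le a_*\le a_0$. For each class $c$, with sums over $\{i:y_i=c\}$, let

$$E_c=\sum e_i,\quad A_c=\sum a_i,\quad N_c=\sum\beta_ia_{i1},\quad B_c=\sum\beta_ib_i,\quad\Lambda_c=B_c+Q_cr.$$

Here $N_c$ and $\Lambda_c$ approximate the score and the logit of $\mu_c$. Finally, let

$$E=\sum_ie_i,\quad A=1+\chi E,\quad B=\sum_ib_i,\quad M=AE,\quad M_i(\tau)=\sum_{s<\tau}A(s)\Delta e_i(s).$$

Lemma A.4 gives

$$x_{it}^\top x_{js}=\beta_i\beta_j\mathbf 1[t=s=1,\,y_i=y_j]+D_i\mathbf 1[(i,t)=(j,s)]+O(\zeta)$$

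and $x_{it}^\top\bar v=\beta_iQ_{y_i}\mathbf 1[t=1]+O(\zeta)$. So, as long as all $b_{it}$ and $r$ are nonnegative,

$$\gamma_{it}=\beta_iN_{y_i}\mathbf 1[t=1]+D_ia_{it}+O(\zeta A), \tag{7}$$

$$\kappa_{it}:=p^\top(x_{i1}-x_{it})=\beta_i\Lambda_{y_i}+D_i(b_i+b_{it})+O(\zeta(B+r))\quad(t\ge2), \tag{8}$$

$$\nu^\top\bar v=QN_{+1}-N_{-1}+\epsilon^2\|\bar v\|^2a_*+O(\zeta A). \tag{9}$$

**Lemma A.5.** *At all times, for both classes $c$:*

- *(I1) Each $b_{it}$ and $r$ has been nondecreasing so far.*
- *(I2) $E_c\le64T^2E_{-c}$.*
- *(I3) $De_i\le\sqrt\zeta E$ for all $i\ge1$.*
- *(I4) $B\le\zeta^{-1/4}\Lambda_c$.*

*In fact,*

$$B\lesssim\log(1+M)\lesssim\Lambda_c. \tag{10}$$

*Proof.* All claims are trivial at time $0$. Assume (I1)–(I4) up to time $\tau$. We prove them at time $\tau+1$.

*Step 1: (I1).* The estimates in this step hold at all times up to $\tau$. By (8), (I4) and $r\le\Lambda_c$,

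$$\kappa_{it}=(\beta_i+O(\zeta^{3/4}))\Lambda_{y_i}+D_i(b_i+b_{it})\ge\Lambda_{y_i}/4. \tag{11}$$

Hence $s_{i1}\ge1/T$, $a_{i1}\ge a_i/T$ and $A_c/(2T)\le N_c\le A_c$.

Each class contains between a third and two thirds of the examples, so (I2) gives $A\le(1+64T^2)A_c$. Thus $N_c\asymp A$ and $QN_{+1}\ge4A$. Equation (9) then yields $\nu^\top\bar v\asymp A$, and so $\nu^\top v=O(\zeta A)$.

By (I3), $Da_i\le\sqrt\zeta A$ for $i\ge1$. Therefore (7) shows that $m_i$ and $\bar\gamma_i-\gamma_{it}$, for $t\ge2$, both equal $s_{i1}\beta_iN_{y_i}+O(\sqrt\zeta A)$. For small $\zeta$,

$$m_i,\ \ \bar\gamma_i-\gamma_{it}\ \in\ \big[A_{y_i}/(8T^2),\ 2A_{y_i}\big]. \tag{12}$$

All increments in (6) are now nonnegative, which proves (I1).

*Step 2: (I2).* Note that $\Delta E_c\le\eta\le1$. If $\chi E_{-c}\le1$, the margins in class $-c$ are at most $4$, and their loss weights are at least $1/56$. Then $\Delta E_c\le168\,\Delta E_{-c}$, which suffices.

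Otherwise $\chi=1$ and $E_{-c}>1$. If $E_c\le32T^2E_{-c}$, one step cannot violate (I2). If $E_c>32T^2E_{-c}$, then $A_c\ge16T^2A_{-c}$. By (12), every margin in class $c$ is then at least every margin in class $-c$. So $\Delta E_c\le2\Delta E_{-c}$.

*Step 3: (I3).* Note that $D\Delta e_i\le\zeta\eta$. If $\chi E\le1$, then $\Delta E\ge\eta/56$, which suffices. Otherwise $\chi=1$ and $E>1$. If $De_i\le\sqrt\zeta E/2$, one step cannot violate (I3).

In the remaining case, $Da_{i1}\ge\sqrt\zeta A/(4T)$. Let $c=y_i$. By Markov's inequality, at least $n/6$ clean examples $j$ of class $c$ have both $a_j\le6A/n$ and $b_j\le6\Lambda_c/n$. For these, (11) gives

$$\kappa_{jt}\le(1+O(\zeta^{3/4}))\Lambda_c,\qquad\text{while}\qquad\kappa_{it}\ge(1-O(\zeta^{3/4}))\Lambda_c.$$

The function $\pi(x)=1/(1+(T-1)e^{-x})$ is increasing, with $x\pi'(x)\le T$ for $x\ge0$. Hence $s_{j1}\le s_{i1}+O(\zeta^{3/4})$. By (7) and $Da_j\le6\zeta A$,

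$$m_i-m_j\ge\frac{\sqrt\zeta A}{4T^2}-O(\zeta^{3/4}A)\ge0.$$

So $\Delta e_i\le\Delta e_j$ for at least $n/6$ indices $j$. This gives $D\Delta e_i\le6\zeta\Delta E\le\sqrt\zeta\Delta E$.

*Step 4: (10) and (I4).* We have $A\asymp1+\chi E_c$ and $\Delta E_c\le1$. Hence $A\Delta E_c\asymp\Delta(E_c+\chi E_c^2)$. Summing and using Step 2, we get at time $\tau+1$

$$\sum_{y_i=c}M_i\asymp M. \tag{13}$$

Since $s_{it}=s_{i1}e^{-\kappa_{it}}$, equations (6) and (12) give

$$\Delta b_{it}\asymp e^{-\kappa_{it}}A\,\Delta e_i. \tag{14}$$

For the upper bound, (11) and (14) give $\Delta B_c\lesssim e^{-B_c/4}A\Delta E_c$. This is $O(1)$, because $Ag_i\le Ae^{-m_i}\lesssim1$. Therefore $\Delta e^{B_c/4}\lesssim A\Delta E_c$. Summing gives $B\le2(B_{+1}+B_{-1})\lesssim\log(1+M)$.

For the lower bound, evaluate $\Lambda_c$, $b_i$ and $M$ at time $\tau+1$. Call an example $i$ of class $c$ *heavy* if $D_ib_i>\Lambda_c$. There are at most $D$ heavy examples, since the $b_i$ of the clean examples in this class sum to at most $\Lambda_c$. Since $M_i\le Ae_i$, Step 3 shows that they contribute at most $\sqrt\zeta M$ to (13).

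Every other example of the class has had $\kappa_{it}\le4\Lambda_c$ at all earlier times, by (11) and monotonicity. Summing (14) over these examples gives $\Lambda_c\ge B_c\gtrsim e^{-4\Lambda_c}M$. Thus $e^{5\Lambda_c}-1\ge\Lambda_ce^{4\Lambda_c}\gtrsim M$.

This proves (10) with constants independent of $\zeta$. So (I4) follows for small $\zeta$. ∎

**Lemma A.6.** *For $\tau\ge\tau_0$, we have $M\ge\epsilon^{-8}$ and $r\ge\frac1{12}\log M$.*

*Proof.* By (10), $|p^\top v|\le2r+O(\epsilon^2B)\le2r+\frac14\log(1+M)$. Both $r$ and $M$ are nondecreasing. Summing the last equation of (6) therefore gives

$$e^{3r}\ge re^{2r}\gtrsim\epsilon^4(1+M)^{-1/4}M_0. \tag{15}$$

If $\chi=0$, all loss weights are at least $1/56$. So $M\asymp\eta\tau$ and $M_0\gtrsim M/n$. Then (15) gives $e^{3r}\ge M^{1/4}$ once $M$ exceeds a large multiple of $n^2\epsilon^{-8}$. This holds for $\tau\ge\tau_0$.

If $\chi=1$, let $i$ be a clean example of class $+1$. By (11), $s_{01}\le s_{i1}$. Hence (7) gives

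$$m_i-m_0\ge N_{+1}/(2T)-O(\zeta A)\gtrsim A.$$

Also $g_i\le2e^{-(m_i-m_0)}g_0$, because $m_0\ge0$. So $\Delta e_0\ge\Delta E_{+1}/2$ whenever $A$ exceeds a large multiple of $\log n$. The earlier steps contribute $O(\log^2n)$ to (13).

Consequently, once $E$ exceeds a large multiple of $\log n+\epsilon^{-4}$, we have $M_0\gtrsim M\ge E^2$, and (15) gives $e^{3r}\ge M^{1/4}$. Finally, $m_i\le2A$ gives $\Delta E\ge\frac\eta2e^{-2-2E}$. Hence $E\ge\frac12\log(\eta\tau)-1$, which is large enough for $\tau\ge\tau_0$. ∎

*Proof of Theorem 4.5.* By Lemma A.4 and (10), the test tokens satisfy

$$y\nu^\top x_t=N_y\mathbf 1[t=1]+O(\zeta A),\qquad p^\top x_t=\Lambda_y\mathbf 1[t=1]+O(\zeta\Lambda_y).$$

The relevant token thus receives attention at least $1/T$. So $yf(X)\ge N_y/T-O(\zeta A)>0$, which proves item 1.

Now let $\tau\ge\tau_0$ and $\tilde x=\alpha(u+\mu_c)$. By (10) and Lemma A.6, $B\lesssim r$. Every original token therefore has logit $O(r)$ and score $O(A)$. The decomposition gives $\nu^\top u=O(\zeta A)$ and $p^\top u=r/\epsilon+O(\zeta B)$. Hence

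$$c\,\nu^\top\tilde x=\alpha(N_c+O(\zeta A))\gtrsim\alpha A,\qquad p^\top\tilde x\ge r/\zeta-O(r).$$

For small $\zeta$, each remaining token receives at most $e^{-r/(2\zeta)}\le1/M\le\zeta\alpha$ times the attention of $\tilde x$. Dividing $cf$ by the attention of $\tilde x$ leaves at least $c\,\nu^\top\tilde x-O(\zeta\alpha A)>0$. This proves item 2. ∎

*Proof of Proposition 4.6.* Work on the training part of the event in Lemma A.4. The vector $4T(\mu_{+1}-\mu_{-1})$ classifies every mean token with margin at least $1$. So the hard-margin solution satisfies $\|\hat\nu\|\le6T$.

The average of the $nT/2$ noise vectors in class $c$ has squared norm at most $2D/(nT)+\zeta\le2\zeta$. Averaging the margin constraints of the clean examples in that class gives

$$c\,\hat\nu^\top\mu_c/T\ge1-6T\sqrt{2\zeta}\ge3/4.$$

The test noise is independent of $\hat\nu$. By (A3), with probability at least $1-\delta$, we have $|\hat\nu^\top\xi_t|\le1/4$ for all $t$. The inserted token contributes at most $\|\hat\nu\|/(20T)\le3/10$ in absolute value. The margin is therefore at least $3/4-1/4-3/10>0$. ∎
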